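# The Corrected Likelihood for Dynamic Nonlinear Panels with Multi-dimensional Heterogeneities: A Counterexample and a Short Proof of an Amended Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leng, Mao and Sun state that their corrected likelihood for panels with two-way heterogeneous parameters is within $o_{\mathbb P}(1/\sqrt{NT})$ of an infeasible target, uniformly in the structural parameter. We show that this is false: it fails, for every truncation lag, in a model that satisfies all their assumptions. We then give a short proof of an amended theorem, in which the difference is an explicit nonrandom drift plus a uniform $o_{\mathbb P}(1/\sqrt{NT})$ remainder. We keep their three derivatives and $\eta>2$ moments. We add convex parameter sets, a single conditioning law, uniform versions of their mixing and curvature conditions, and uniform consistency of the estimated effects. The lag diverges at rate $o(T^{1/2-1/\eta})$. Under these conditions the original conclusion holds exactly when the drift is negligible, and it always holds within distance $O(T^{-1/4})$ of the true parameter.

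**Keywords:** incidental parameter problem; profile likelihood; two-way fixed effects; strong mixing

**JEL Classification:** C23

## 1 Introduction

Panel models often let both intercepts and slopes vary across individuals and periods. Estimating these effects raises the maximized log-likelihood by an amount of order $1/T+1/N$, which distorts inference when $N$ and $T$ are comparable. Leng, Mao and Sun (2023), henceforth LMS, subtract an estimate of this gain. Their main theorem (Theorem 1) compares the resulting function $L(\theta)$ with the likelihood $l(\theta)$ at the pseudo-true effects. It states that, for some truncation lag $\tau\to\infty$ with $\tau/T\to0$,

$$\sup_{\theta\in\Theta}|L(\theta)-l(\theta)|=o_{\mathbb P}(1/\sqrt{NT}).\tag{1.1}$$

Our aim is a simpler proof of this result. At its stated strength it has no proof, because it is false. The correction estimates the variance of the scores after removing their row or column averages. Away from the true parameter, the expected score generally differs from cell to cell, and the correction counts these differences as noise.

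*Literature Review.* Likelihood corrections with individual effects are developed by Bester and Hansen (2009) and Arellano and Hahn (2016), and two-way versions by Sun (2016) and Jochmans and Otsu (2019). Fernández-Val and Weidner (2016) give the basic asymptotic theory for scalar two-way effects, assuming concavity, four derivatives and more than eight moments. Under those conditions, Yan et al. (2026) expand an integrated likelihood near the true parameter. The effect of heterogeneous means on variance estimators is familiar in time series; see Gallant and White (1988) and Casini, Deng and Perron (2021). We know of no earlier discussion of its consequence for (1.1).

*This paper.* Proposition 1 refutes (1.1) for every choice of $\tau$. Theorem 1 shows that (1.1) becomes true once an explicit drift $\Delta(\theta)$ is subtracted. It requires the assumptions of LMS, the supplements in Assumption 2, and $\tau\to\infty$ with $\tau=o(T^{1/2-1/\eta})$. Under the same conditions, Corollary 1 recovers (1.1) whenever it is true, and always recovers it near the true parameter.

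The main supplement is uniform consistency of the estimated effects. It does not follow from the other conditions (Proposition 2). We prove it for concave likelihoods whose pseudo-true effects stay away from the boundary (Lemma A.1).

The simplification comes from working on the subspace of normalized effects. There the rescaled score has bounded length, and the rescaled Hessian concentrates in spectral norm. A second-order expansion then suffices, and no entry of the inverse Hessian has to be computed.

Section 2 sets up the model, Section 3 states the amended theorem, Section 4 gives the counterexamples, and Section 5 concludes. The appendix discusses the assumptions, compares the methods, and contains all proofs.

*Notation.* Put $n=\sqrt{NT}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\iota$ for a vector of ones. A vector $v\in\mathbb R^{(N+T)K}$ consists of $K$-dimensional blocks $v_i^\alpha$ and $v_t^\gamma$, and $|v|_\infty$ is the largest block length. Matrices are partitioned conformably, and $M_{ii}$ is the $i$-th diagonal block of $M_{\alpha\alpha}$. For an array $x=(x_{it})$, let $x_i=(x_{i1}',\dots,x_{iT}')'$ and $\|x\|_n^2=n^{-2}\sum_{i,t}|x_{it}|^2$.

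Constants $C$ do not depend on $N,T,\theta$ or $\tau$. Unless $\theta$ is said to be fixed, order symbols refer to the supremum over $\theta\in\Theta$.

## 2 Bias in Heterogeneous Parameter Models

### 2.1 Model and Estimation

We observe $w_{it}=(Y_{it},X_{it}')'$ for $i\le N$ and $t\le T$. Given current and past regressors, $Y_{it}$ has density $f(\cdot\mid X_{it},\theta_0+\alpha_i^0+\gamma_t^0)$, with parameters in $\mathbb R^K$. Stack the effects in $\phi$ and set

$$l_{it}(\pi)=\log f(Y_{it}\mid X_{it},\pi),\qquad \ell(\theta,\phi)=n^{-2}\sum_{i,t}l_{it}(\theta+\alpha_i+\gamma_t).$$

The effects are normalized to lie in

$$\mathcal V=\Big\{\phi:\sum_i\alpha_i=\sum_t\gamma_t=0\Big\}.$$

A vector lies in $\mathcal V^\perp$ exactly when its $\alpha$-blocks are all equal and its $\gamma$-blocks are all equal. LMS parameterize $\mathcal V$ by $\phi=D'\psi$, where $D=\operatorname{diag}\{D_1,D_2\}$, $D_1=(\mathbb I_{N-1},-\iota)\otimes\mathbb I_K$ and $D_2=(\mathbb I_{T-1},-\iota)\otimes\mathbb I_K$.

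As in LMS, $\mathbb P$ and $\mathbb E$ condition on $\phi^0$, the initial values and the strictly exogenous regressors. Our results hold equally if they condition on $\phi^0$ alone. Let $\widehat\phi(\theta)$ maximize $\ell(\theta,\cdot)$ on $\mathcal V$. Let $\phi(\theta)$ be the maximizer of $\mathbb E\ell(\theta,\cdot)$ on $\mathcal V$, which we take to be unique, as the definition in LMS presupposes. The profile and target likelihoods are

$$\widehat l(\theta)=\ell(\theta,\widehat\phi(\theta)),\qquad l(\theta)=\ell(\theta,\phi(\theta)).$$

We often suppress the argument $\theta$.

### 2.2 Incidental Parameter Problem

Define $J(\theta,\phi)=-n\,\partial_{\phi\phi'}\ell(\theta,\phi)$, $\bar J=\mathbb EJ(\theta,\phi(\theta))$ and $\widehat J=J(\theta,\widehat\phi(\theta))$. The inverses of the last two on $\mathcal V$ are

$$G=D'(D\bar JD')^{-1}D,\qquad \widehat G=D'(D\widehat JD')^{-1}D.$$

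The matrix $G$ is symmetric, vanishes on $\mathcal V^\perp$, and satisfies $G\bar Jv=v$ for $v\in\mathcal V$. If $v'\bar Jv\ge c|v|^2$ on $\mathcal V$, then $\|G\|\le1/c$. Any two such inverses satisfy

$$G_1-G_2=G_1(J_2-J_1)G_2.\tag{2.1}$$

Let $s_{it}$ and $\widehat s_{it}$ be the score $\partial_\pi l_{it}$ at $(\theta,\phi(\theta))$ and at $(\theta,\widehat\phi(\theta))$. Write

$$\mu_{it}=\mathbb Es_{it},\qquad \xi_{it}=s_{it}-\mu_{it},\qquad \nu_{it}=\mu_{it}-n^{-2}\sum_{j,s}\mu_{js}.$$

The population first-order condition is $\mathbb E\partial_\phi\ell\in\mathcal V^\perp$. It says that *every row and column of $\nu$ sums to zero*. It does not say that $\nu=0$.

The centered, rescaled score is the vector $z$ with blocks

$$z_i^\alpha=n^{-1}\sum_t\xi_{it},\qquad z_t^\gamma=n^{-1}\sum_i\xi_{it}.\tag{2.2}$$

We shall see that $\widehat l-l$ is approximately $z'Gz/(2n)$. This is the gain that a correction has to remove.

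## 3 Bias Correction and Asymptotic Theory

Let $\widehat s^{\,\alpha}_{it}$ be $\widehat s_{it}$ minus its average over $t$, and let $\widehat s^{\,\gamma}_{it}$ be $\widehat s_{it}$ minus its average over $i$. LMS define $L=\widehat l+\widehat B_\alpha+\widehat B_\gamma$ by

$$\widehat B_\alpha=\tfrac12\operatorname{tr}\big[D_1\widehat{\mathcal S}_{\alpha\alpha}D_1'(\widehat H^{-1})_{\alpha\alpha}\big],\qquad \widehat B_\gamma=\tfrac12\operatorname{tr}\big[D_2\widehat{\mathcal S}_{\gamma\gamma}D_2'(\widehat H^{-1})_{\gamma\gamma}\big].$$

Here $\widehat H=-n^{-1}D\widehat JD'$, the matrix $\widehat{\mathcal S}_{\alpha\alpha}$ is block diagonal with blocks $n^{-4}\sum_{|t-s|\le\tau}\widehat s^{\,\alpha}_{it}\widehat s^{\,\alpha\prime}_{is}$, and $\widehat{\mathcal S}_{\gamma\gamma}=n^{-4}\sum_i\widehat s^{\,\gamma}_i\widehat s^{\,\gamma\prime}_i$.

Introduce the quadratic forms

$$Q_\alpha(x,M)=n^{-2}\sum_i\sum_{|t-s|\le\tau}x_{it}'M_{ii}x_{is},\qquad Q_\gamma(x,M)=n^{-2}\sum_ix_i'M_{\gamma\gamma}x_i,$$

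and put $Q=Q_\alpha+Q_\gamma$. Since $D'\widehat H^{-1}D=-n\widehat G$, we have exactly

$$L(\theta)=\widehat l(\theta)-\frac1{2n}\big[Q_\alpha(\widehat s^{\,\alpha},\widehat G)+Q_\gamma(\widehat s^{\,\gamma},\widehat G)\big].\tag{3.1}$$

The drift is the same correction, computed from the expected scores and Hessian:

$$\Delta(\theta)=-\frac1{2n}Q(\nu,G).\tag{3.2}$$

The first assumption is that of LMS, in our notation.

**Assumption 1.**

(i) $N,T\to\infty$ with $N/T\to\kappa\in(0,\infty)$.

(ii) The sets $\Theta\subset\mathbb R^K$ and $\Phi\subset\mathbb R^{(N+T)K}$ are compact. The point $\theta_0$ is interior to $\Theta$, and $\widehat\phi(\theta)$ and $\phi(\theta)$ are interior to $\Phi$ for all $\theta\in\Theta$. On $\Theta\times\Phi$, the function $l_{it}(\theta+\alpha_i+\gamma_t)$ has three continuous derivatives in $\phi$. It and these derivatives are bounded in absolute value by $g_{it}=g(w_{it})$. For some $\eta>2$, the $\eta$-th moments of $g_{it}$ given $\phi^0$ are uniformly bounded.

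(iii) $\phi^0\in\mathcal V$.

(iv) For each $\theta\in\Theta$ and each $\phi\in\Phi\cap\mathcal V$ other than $\phi(\theta)$, we have $\ell(\theta,\phi)\ne l(\theta)$ with positive probability.

(v) Given $\phi^0$, the sequences $(w_{it})_t$ are independent across $i$, and their strong mixing coefficients satisfy $\sum_{m\ge0}a_i(m)^{1-2/\eta}\le C$.

(vi) For large $N,T$, the eigenvalues of $D\bar J(\theta)D'$ exceed a positive constant, uniformly in $\theta$.

**Assumption 2.**

(i) $\Theta$ and $\Phi$ are convex.

(ii) The moment and dependence conditions above hold under $\mathbb P$, and
$$\epsilon_k:=\sup_{N,T}\max_i\sum_{m>k}a_i(m)^{1-2/\eta}\to0\quad\text{as }k\to\infty.$$

(iii) For some $c>0$ and large $N,T$, we have $v'\bar J(\theta)v\ge c|v|^2$ for all $v\in\mathcal V$ and $\theta\in\Theta$.

(iv) $\sup_\theta|\widehat\phi(\theta)-\phi(\theta)|_\infty=o_{\mathbb P}(1)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tau\to\infty$ with $\tau=o(T^{1/2-1/\eta})$. Then*

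$$\sup_{\theta\in\Theta}|L(\theta)-l(\theta)-\Delta(\theta)|=o_{\mathbb P}(1/\sqrt{NT}).$$

**Corollary 1.** *Under the conditions of Theorem 1:*

*(a) Statement (1.1) holds if and only if $\sup_\theta|\Delta(\theta)|=o(1/\sqrt{NT})$. In particular, it holds if $\mu_{it}(\theta)$ does not depend on $t$.*

*(b) We have $|\Delta(\theta)|\le C\tau|\theta-\theta_0|^2/\sqrt{NT}$. Hence (1.1) holds with the supremum restricted to $|\theta-\theta_0|\le r_n$ whenever $\tau r_n^2\to0$. This includes $r_n=O(T^{-1/4})$.*

## 4 Counterexamples

Take $K=1$, $N=T$ even, $\theta_0=0$, $\phi^0=0$, $\Theta=[-1,1]$ and $\Phi=[-4,4]^{2N}$. Let the regressors be nonrandom and positive, and let

$$X_{it}^2=1+\tfrac12(-1)^{i+t},\qquad f(y\mid x,\pi)=\tfrac12\exp\big(yx\pi-\tfrac12x^2\pi^2\big)\quad(y=\pm1).\tag{4.1}$$

These two probabilities sum to at most one because $\cosh u\le e^{u^2/2}$. Put the remaining mass on $y=0$. At the true parameter that value never occurs, and the $Y_{it}$ are independent random signs.

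**Proposition 1.** *Model (4.1) satisfies Assumptions 1 and 2. For every $\tau\ge0$, with probability one,*

$$\sup_{\theta\in\Theta}\sqrt{NT}\,|L(\theta)-l(\theta)|\ge\tfrac1{48}.$$

Up to a parameter-free term, the log-likelihood of (4.1) is that of the regression $Y_{it}=X_{it}(\theta+\alpha_i+\gamma_t)+\varepsilon_{it}$ with standard normal errors. The same lower bound therefore holds in that model. We use signs only so that $\widehat\phi$ always stays in a compact set.

The argument of LMS breaks where it treats products of the demeaned scores $\widehat s^{\,\alpha}$ and $\widehat s^{\,\gamma}$ as estimates of the covariances of $\xi$. These arrays approximate $\xi+\nu$.

The next result shows that uniform consistency is a separate issue.

**Proposition 2.** *There is a model with i.i.d. observations that satisfies Assumptions 1 and 2(i)–(iii) but not 2(iv). In it, $\sqrt{NT}[\widehat l(\theta)-l(\theta)]\to\infty$ in probability at some fixed $\theta\in\Theta$.*

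## 5 Final Remarks

Under the conditions of Theorem 1, the correction of LMS removes the incidental parameter bias but introduces a drift that is at most quadratic near $\theta_0$. Proposition 1 therefore does not refute their claims about estimators and tests, which we have not re-proved.

Two limitations remain. We do not claim that Assumptions 2(i)–(iii) are necessary. Our range of lags supplies the sequence that (1.1) calls for, but it does not cover every $\tau=o(T)$.

# Appendix

## A Technical Details

### A.1 Motivating Assumption 2

Convexity of $\Phi$ keeps Taylor segments inside the set where the envelope applies, which the expansions of LMS also need. Convexity of $\Theta$ is our addition and serves the uniformity in $\theta$.

Part (ii) is used implicitly by LMS. They apply mixing inequalities under $\mathbb E$ and discard lags beyond $\tau$ uniformly in $i$. With unbounded exogenous regressors, the natural way to satisfy it is to condition on $\phi^0$ alone.

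Assumption 1(vi) is part (iii) with the last individual and the last period omitted from $|v|$. The two are equivalent if 1(vi) is required whichever individual and period are eliminated.

LMS invoke the consistency in part (iv), for $\widehat\psi$, in proving their theorem. It can be verified for concave likelihoods such as logit, probit and Poisson.

**Lemma A.1.** *Let Assumptions 1 and 2(i)–(iii) hold. Suppose that each $l_{it}$ is concave and that, for a fixed $r_0>0$, the set $\Phi$ contains $\{\phi:|\phi-\phi(\theta)|_\infty\le r_0\}$ for all $\theta\in\Theta$. Then Assumption 2(iv) holds.*

### A.2 Two Standard Inequalities

We may assume $g_{it}\ge1$, so that $\mathbb Eg_{it}\le Cg_{it}$.

*Covariance inequality* (Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). If $U$ and $V$ generate $\sigma$-algebras with strong mixing coefficient $a$, then $|\operatorname{Cov}(U,V)|$ is at most $4a\|U\|_{L^\infty}\|V\|_{L^\infty}$ and at most $8a^{1-2/\eta}\|U\|_{L^\eta}\|V\|_{L^\eta}$. Thus, for centered functions $\zeta_{it},\tilde\zeta_{it}$ of $w_{it}$ that are bounded by $Cg_{it}$,

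$$\sum_s|\mathbb E\zeta_{it}\tilde\zeta_{is}|\le C,\qquad \sum_{s:|s-t|>k}|\mathbb E\zeta_{it}\tilde\zeta_{is}|\le C\epsilon_k.\tag{A.1}$$

*Maximal inequality.* Let $f_1,\dots,f_N$ be independent integrable real random functions on a bounded set $\mathcal U\subset\mathbb R^d$. Suppose that a random variable $\Lambda\ge0$ satisfies, for all $u,\tilde u\in\mathcal U$,

$$\sum_if_i(u)^2\le\Lambda^2,\qquad \sum_i[f_i(u)-f_i(\tilde u)]^2\le\Lambda^2|u-\tilde u|.$$

Then, with $C$ depending only on $d$ and a bound on the diameter of $\mathcal U$,

$$\mathbb E\sup_u\Big|\sum_i[f_i(u)-\mathbb Ef_i(u)]\Big|^p\le C\,\mathbb E\Lambda^p,\qquad p=1,2.\tag{A.2}$$

This is symmetrization followed by sub-Gaussian chaining in the metric $|u-\tilde u|^{1/2}$ (van der Vaart and Wellner, 1996, Lemmas 2.3.6 and 2.2.7 and Corollary 2.2.5).

We also use the usual *net argument*: on a compact set, pointwise convergence in probability and stochastic equicontinuity imply uniform convergence.

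## B Relation to Existing Approaches

LMS expand the likelihood and every coordinate of the score in $\psi$. They then estimate the blocks of the inverse Hessian entry by entry and bound two remainders built from third-derivative arrays. The eliminated individual and period add terms to each calculation. Three observations make this work unnecessary.

1. Formula (3.1) depends on $D$ only through $\mathcal V$, so no individual or period is special.
2. The score has length $O_{\mathbb P}(1)$. An $o_{\mathbb P}(1)$ spectral error in the Hessian is therefore negligible, and third derivatives serve only as Lipschitz constants.
3. The score is a sum of independent contributions from individuals. One calculation handles both kinds of effects, and the cross term is removed by Cauchy–Schwarz.

Several devices are borrowed. The scaling of the Hessian, and the use of a spectral bound for its off-diagonal part, follow Fernández-Val and Weidner (2016). Deriving a likelihood expansion from spectral control of the Hessian is in the spirit of Andresen and Spokoiny (2014). The largest-gap estimate in Lemma C.1(a) is classical; see Doukhan and Louhichi (1999). The self-bounding step in Lemma C.1(c) follows Rudelson (1999). Lag restrictions of our form appear in Hansen (1992).

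## C Proofs

The three lemmas use Assumptions 1 and 2(i)–(iii), with $N,T$ large. Let $\bar g$ be the largest row or column sum of $(g_{it}/n)$, and let $\rho^2$ be the largest row or column sum of $(g_{it}^2/n^2)$. We have $\max_iT^{-1}\sum_tg_{it}^2\le(T^{-1}\sum_{i,t}g_{it}^\eta)^{2/\eta}$, and likewise for columns. By Jensen's inequality,

$$\mathbb E\rho^2\le Cn^{2/\eta-1}.\tag{C.1}$$

Call a scalar array $\zeta_{it}(\theta)$ *regular* if each entry is a centered function of $w_{it}$, is bounded by $Cg_{it}$, and is $Cg_{it}$-Lipschitz in $\theta$. Let $z[\zeta]$ be its vector of row and column sums divided by $n$, as in (2.2).

**Lemma C.1.** *A regular array has the following properties.*

*(a) For fixed $\theta$, $\mathbb E|z[\zeta]|_\infty^2\to0$.*

*(b) For fixed $\theta$, the $N\times T$ matrix $Z=(\zeta_{it})$ satisfies $\|Z\|=o_{\mathbb P}(n)$.*

*(c) For $r\le1$, $\mathbb E\sup_{|\theta-\vartheta|\le r}|z[\zeta(\theta)]-z[\zeta(\vartheta)]|^2\le Cr$. Also, $\mathbb E\sup_\theta|z[\zeta]|^2\le C$.*

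**Proof.** (a) We treat rows. Columns are independent sequences, so the same argument covers them. Split $\zeta_{it}$ into the centered versions $\zeta_{it}^{(1)}$ and $\zeta_{it}^{(2)}$ of $\zeta_{it}1\{g_{it}\le M\}$ and $\zeta_{it}1\{g_{it}>M\}$.

Let $t_1\le\dots\le t_4$ have largest gap $m$. Cutting the product at that gap and applying the covariance inequality gives

$$\Big|\mathbb E\prod_{j=1}^4\zeta^{(1)}_{it_j}\Big|\le CM^4\big[a_i(m)+a_i(t_2-t_1)a_i(t_4-t_3)\big].$$

At most $3T(m+1)^2$ quadruples have largest gap $m$. Splitting the sum over $m$ at $\sqrt T$, we obtain

$$\mathbb E\max_i\Big(n^{-1}\sum_t\zeta_{it}^{(1)}\Big)^4\le CM^4Nn^{-4}\big[T^2+T^3\epsilon_{\lfloor\sqrt T\rfloor}\big]\to0.$$

For the other part, use $\mathbb E(\zeta_{it}^{(2)})^2\le CM^{2-\eta}$ at lags up to $k\ge1$, and (A.1) beyond. This gives

$$\sum_i\mathbb E\Big(n^{-1}\sum_t\zeta_{it}^{(2)}\Big)^2\le C(kM^{2-\eta}+\epsilon_k).$$

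Let $n$, $M$ and $k$ tend to infinity in that order. Applied to $g_{it}-\mathbb Eg_{it}$, part (a) also shows that $\mathbb E\bar g^2\le C$ and $\bar g\le C+o_{\mathbb P}(1)$.

(b) The diagonal entries of $ZZ'$ are at most $Cn^2\rho^2=o_{\mathbb P}(n^2)$. For $i\ne j$, independence and (A.1) give

$$\mathbb E(ZZ')_{ij}^2=\sum_{t,s}\mathbb E[\zeta_{it}\zeta_{is}]\,\mathbb E[\zeta_{jt}\zeta_{js}]\le CT.$$

The off-diagonal part thus has Frobenius norm $O_{\mathbb P}(n^{3/2})$, and $\|ZZ'\|=o_{\mathbb P}(n^2)$.

(c) For $u=(\theta,\vartheta)$ with $|\theta-\vartheta|\le r$, put $d_{it}(u)=\zeta_{it}(\theta)-\zeta_{it}(\vartheta)$. Then

$$|d_{it}(u)|\le Crg_{it},\qquad |d_{it}(u)-d_{it}(\tilde u)|\le Cg_{it}\min\{r,|u-\tilde u|\}\le Cg_{it}\sqrt{r|u-\tilde u|}.$$

For column $t$, apply (A.2) with $p=2$, $f_i=d_{it}/n$ and $\Lambda^2=Crn^{-2}\sum_ig_{it}^2$. The bound is $Cr/n$, so the columns contribute at most $Cr$ in total.

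For the rows, put $f_i=(n^{-1}\sum_td_{it})^2$ and $S=\sup_u\sum_if_i$, which is integrable. By (A.1), $\sum_i\mathbb Ef_i\le Cr^2$. Factoring differences of squares shows that $\Lambda^2=Cr\bar g^2S$ is admissible in (A.2). Therefore

$$\mathbb ES\le Cr^2+C\sqrt r\,\mathbb E(\bar gS^{1/2})\le Cr^2+C(r\,\mathbb ES)^{1/2},$$

and so $\mathbb ES\le Cr$. The last claim follows from a finite cover of $\Theta$, since (A.1) gives $\mathbb E|z[\zeta]|^2\le C$ at each point. ∎

**Lemma C.2.**

*(a) $|Gb|_\infty\le C|b|_\infty$ for every vector $b$.*

*(b) $|\phi(\theta)-\phi(\vartheta)|_\infty+\|G(\theta)-G(\vartheta)\|\le C|\theta-\vartheta|$.*

*(c) Uniformly on $\Theta\times\Phi$, $\|J(\theta,\phi)-\bar J(\theta)\|\le C\bar g\,|\phi-\phi(\theta)|_\infty+o_{\mathbb P}(1)$.*

**Proof.** We have

$$v'Jv=-n^{-1}\sum_{i,t}(v_i^\alpha+v_t^\gamma)'\,\partial_{\pi\pi'}l_{it}\,(v_i^\alpha+v_t^\gamma).$$

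The envelope and convexity therefore give

$$\|J\|\le C\bar g,\qquad \|J(\theta,\phi)-J(\vartheta,\tilde\phi)\|\le C\bar g\big(|\theta-\vartheta|+|\phi-\tilde\phi|_\infty\big).\tag{C.2}$$

In particular, $\|\bar J\|\le C$.

(a) Let $|b|_\infty\le1$, $v=Gb$ and $u=\bar Jv-b\in\mathcal V^\perp$. Then $|v|+|u|\le C\sqrt n$. Since $u$ repeats one block $N$ times and another $T$ times, $|u|_\infty\le C$.

The off-diagonal $K\times K$ blocks of $\bar J$ are $O(1/n)$, so they contribute at most $Cn^{-1/2}|v|\le C$ to each block of $\bar Jv=b+u$. Each diagonal block has eigenvalues at least $c/2$, because a unit vector supported on one block is within $Cn^{-1/2}$ of $\mathcal V$. Hence $|v|_\infty\le C$.

(b) As a unique maximizer on a compact set, $\phi(\theta)$ is continuous. On the interior of $\Theta$, the implicit function theorem gives $\partial_{\theta_k}\phi=Gb$, where $b=n\,\mathbb E\partial_{\theta_k}\partial_\phi\ell$ has $|b|_\infty\le C$. Part (a) and convexity of $\Theta$ give the bound for $\phi$. The bound for $G$ follows from (C.2) and (2.1).

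(c) By (b), the centered first and second derivatives of $l_{it}$ at $(\theta,\phi(\theta))$ form regular arrays, coordinate by coordinate. For fixed $\theta$, Lemma C.1(a) controls the diagonal blocks of $J(\theta,\phi(\theta))-\bar J$, and Lemma C.1(b) controls the rest. The spectral norm is thus $o_{\mathbb P}(1)$. By (C.2), part (b) and the net argument, this holds uniformly in $\theta$. Another application of (C.2) gives (c). ∎

**Lemma C.3.** *With $\Sigma=\mathbb Ezz'$,*

$$z'Gz=\operatorname{tr}(G_{\alpha\alpha}\Sigma_{\alpha\alpha})+\operatorname{tr}(G_{\gamma\gamma}\Sigma_{\gamma\gamma})+o_{\mathbb P}(1).$$

**Proof.** By independence and (A.1), the entries of $\Sigma_{\alpha\gamma}$ are $O(n^{-2})$ and the absolute row sums of $\Sigma$ are $O(1/n)$. Hence $\|\Sigma\|\le C/n$ and

$$|\operatorname{tr}(G_{\alpha\gamma}\Sigma_{\gamma\alpha})|\le\|G\|_F\|\Sigma_{\alpha\gamma}\|_F\le Cn^{-1/2}.$$

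It remains to show that $z'Gz-\mathbb Ez'Gz=o_{\mathbb P}(1)$. By Lemmas C.1(c) and C.2(b), the modulus of continuity of this difference at distance $r\le1$ has expectation at most $C\sqrt r$. We may therefore fix $\theta$.

Write $z=\sum_iy_i$, where $y_i$ collects the terms of (2.2) that involve individual $i$. The $y_i$ are independent and centered, with covariance matrices $\Sigma_i$. Thus

$$\mathbb E\Big(\sum_{i\ne j}y_i'Gy_j\Big)^2=2\sum_{i\ne j}\operatorname{tr}(G\Sigma_iG\Sigma_j)\le2\operatorname{tr}(G\Sigma G\Sigma)\le C/n.$$

Moreover, $\max_i|y_i|^2\le|z|_\infty^2+C\rho^2$, whose mean tends to zero. Applying (A.2) on a one-point set gives

$$\mathbb E\Big|\sum_i(y_i'Gy_i-\mathbb Ey_i'Gy_i)\Big|\le C\,\mathbb E\Big(\sum_i|y_i|^4\Big)^{1/2}\le C\big(\mathbb E\max_i|y_i|^2\big)^{1/2}(\operatorname{tr}\Sigma)^{1/2}\to0.\qquad∎$$

**Proof of Theorem 1.**

*Step 1: the likelihood gain.* Put $\delta=\widehat\phi(\theta)-\phi(\theta)\in\mathcal V$. By Lemma C.2(c) and Assumption 2(iv), $\|J-\bar J\|=o_{\mathbb P}(1)$ along the segment between the two maximizers. Let $\tilde J$ be the average of $J$ on this segment. The sample and population first-order conditions give $z-\tilde J\delta\in\mathcal V^\perp$, so

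$$Gz=\delta+G(\tilde J-\bar J)\delta.$$

Since $|z|=O_{\mathbb P}(1)$, we get $|\delta|=O_{\mathbb P}(1)$ and $|\delta-Gz|=o_{\mathbb P}(1)$. The expected score is orthogonal to $\delta$, so Taylor's formula yields

$$n(\widehat l-l)=z'\delta-\tfrac12\delta'\bar J\delta+o_{\mathbb P}(1)=\tfrac12z'Gz+o_{\mathbb P}(1).\tag{C.3}$$

It also follows that $\widehat G$ exists with probability tending to one and, by (2.1), that $\|\widehat G-G\|=o_{\mathbb P}(1)$.

*Step 2: removing the estimated effects from the correction.* Put $x=\xi+\nu$ and $e_i=n^{-2}\sum_tg_{it}^2$. Then $|x_{it}|\le Cg_{it}$ and $|e|\le\rho\|g\|_n$. By (C.1) and the condition on $\tau$,

$$\tau\,\mathbb E\rho\to0,\qquad \tau\,\mathbb E|e|\to0.\tag{C.4}$$

We have $\|\widehat s-s\|_n\le C\rho|\delta|$, and removing row or column averages is a contraction for $\|\cdot\|_n$. Since $\nu$ has zero row and column sums, demeaning $s$ gives $x$ minus the corresponding averages of $\xi$. These averages have norm at most $C|z|/\sqrt n\le C\rho|z|$. Hence

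$$\|\widehat s^{\,\alpha}-x\|_n+\|\widehat s^{\,\gamma}-x\|_n=O_{\mathbb P}(\rho).$$

Relative to $\|\cdot\|_n$, the forms $Q_\alpha(\cdot,M)$ and $Q_\gamma(\cdot,M)$ have norms at most $(2\tau+1)\|M\|$ and $\|M\|$. Replacing both score arrays in the bracket of (3.1) by $x$ therefore costs $O_{\mathbb P}(\tau\rho)=o_{\mathbb P}(1)$.

Replacing $\widehat G$ by $G$ costs $o_{\mathbb P}(1)$ in $Q_\gamma$. In $Q_\alpha$, by (2.1), it costs at most

$$C\tau\sum_ie_i\|\widehat G_{ii}-G_{ii}\|\le C\tau|e|\,\|\widehat G-G\|_F\le O_{\mathbb P}(1)\,\tau|e|\,\|\widehat J-\bar J\|_F.$$

By (C.4), it suffices to check that $\|\widehat J-\bar J\|_F=O_{\mathbb P}(1)$. There are three contributions.

- The off-diagonal blocks contribute at most $C\|g\|_n$.
- The diagonal blocks of $J(\theta,\phi(\theta))-\bar J$ contribute $O_{\mathbb P}(1)$, by Lemma C.1(c).
- The $i$-th diagonal block of $\widehat J-J(\theta,\phi(\theta))$ has norm at most
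$$Cn^{-1}\sum_tg_{it}(|\delta_i^\alpha|+|\delta_t^\gamma|)\le C(\bar g|\delta_i^\alpha|+e_i^{1/2}|\delta|).$$
The squares sum to $O_{\mathbb P}(1)$. The time blocks are treated in the same way.

We conclude that

$$n(L-\widehat l)=-\tfrac12Q(x,G)+o_{\mathbb P}(1).\tag{C.5}$$

*Step 3: the mean of the correction.* The quantity $Q(x,G)$ is a sum over $i$ of independent functions of $\theta$. By Lemma C.2(b), the $i$-th is bounded by $C\tau e_i$ and is $C\tau e_i$-Lipschitz. Inequality (A.2) with $\Lambda=C\tau|e|$, together with (C.4), gives

$$Q(x,G)=\mathbb EQ(x,G)+o_{\mathbb P}(1).$$

Because $\xi$ is centered, $\mathbb EQ(x,G)=Q(\nu,G)+\mathbb EQ(\xi,G)$. Independence across individuals and (A.1) give

$$\mathbb EQ_\gamma(\xi,G)=\operatorname{tr}(G_{\gamma\gamma}\Sigma_{\gamma\gamma}),\qquad \mathbb EQ_\alpha(\xi,G)=\operatorname{tr}(G_{\alpha\alpha}\Sigma_{\alpha\alpha})+O(\epsilon_\tau).$$

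Now add (C.3) and (C.5). The traces cancel by Lemma C.3, leaving $n(L-l)=-\frac12Q(\nu,G)+o_{\mathbb P}(1)$. ∎

**Proof of Corollary 1.** The equivalence in (a) holds because $\Delta$ is nonrandom. If $\mu_{it}$ does not depend on $t$, each row of $\nu$ is constant and sums to zero, so $\nu=0$.

For (b), the information inequality shows that each $\mathbb El_{it}$ is maximized at the true index. Hence $\phi(\theta_0)=\phi^0$ and $\mu_{it}(\theta_0)=0$. Lemma C.2(b) gives $|\nu_{it}(\theta)|\le C|\theta-\theta_0|$, and $|Q(\nu,G)|\le C\tau\|\nu\|_n^2$. ∎

**Proof of Lemma A.1.** Let $v=Gz$ and $\phi_1=\phi(\theta)+v$. Lemmas C.1 and C.2(a), with the net argument, give $|v|=O_{\mathbb P}(1)$ and $|v|_\infty=o_{\mathbb P}(1)$.

Fix $0<r<r_0$, and let $\tilde J$ be the average of $J$ between $\phi(\theta)$ and $\phi_1$. Uniformly over $h\in\mathcal V$ with $|h|=r$, Lemma C.2(c) gives

$$n\,h'\partial_\phi\ell(\theta,\phi_1)=h'(z-\tilde Jv)=h'(\bar J-\tilde J)v=o_{\mathbb P}(1).$$

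Taylor's formula and the same lemma then give

$$n[\ell(\theta,\phi_1+h)-\ell(\theta,\phi_1)]\le-\tfrac12(c-Cr)r^2+o_{\mathbb P}(1).$$

For small $r$, the right side is negative with probability tending to one. Concavity then places every maximizer within distance $r$ of $\phi_1$. Since $r$ can be arbitrarily small, Assumption 2(iv) follows. ∎

**Proof of Proposition 1.** Here $n=N=T$. Let $\omega_j=(-1)^j$. All row and column averages of $X_{it}^2$ equal one. So, for $\phi\in\mathcal V$,

$$n[\ell(\theta,\phi)-\ell(\theta,0)]=z'\phi-\tfrac12\phi'J\phi,\qquad \phi'J\phi=|\phi|^2+n^{-1}(\omega'\alpha)(\omega'\gamma)\ge\tfrac12|\phi|^2,$$

where $z$ is built from $\xi_{it}=X_{it}Y_{it}$. Thus $\phi(\theta)=0$, $\widehat\phi(\theta)=Gz$ and $\widehat G=G$. Direct inversion gives

$$G_{\alpha\alpha}=G_{\gamma\gamma}=\mathbb I_n-\frac{\iota\iota'}n+\frac{\omega\omega'}{3n},\qquad G_{\alpha\gamma}=-\frac{2\omega\omega'}{3n}.$$

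It follows that $|\widehat\phi|_\infty\le3|z|_\infty<4$, and $|z|_\infty=o_{\mathbb P}(1)$ by Hoeffding's inequality. The data are bounded and independent, and $DD'\ge\mathbb I$. Assumptions 1 and 2 therefore hold.

The gain $\widehat l-l$ does not depend on $\theta$. Each of the arrays $\widehat s^{\,\alpha}$ and $\widehat s^{\,\gamma}$ equals its value at $\theta=0$ minus $\theta q$, where $q_{it}=\omega_i\omega_t/2$. By (3.1), $p(\theta)=n[L(\theta)-l(\theta)]$ is a quadratic polynomial with leading coefficient $-\frac12Q(q,G)$.

Since $\omega'G_{\gamma\gamma}\omega=4n/3$, we have $Q_\gamma(q,G)=1/3$. Since $0<G_{ii}<1$ and a sum of consecutive alternating signs is at most one in absolute value, $|Q_\alpha(q,G)|\le1/4$ for every $\tau$. Therefore

$$4\sup_{|\theta|\le1}|p(\theta)|\ge|p(1)+p(-1)-2p(0)|=Q(q,G)\ge\tfrac1{12}.\qquad∎$$

**Proof of Proposition 2.** Choose a smooth function $b$ supported in $[2,4]$ such that $0\le b(\pi)\le(\pi-1)^2/2$, with equality in the upper bound on $[5/2,7/2]$. Keep $K$, $N=T=n$, $\Theta$ and the true parameters of Section 4, but use

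$$f(y\mid\pi)=\tfrac12\exp\big(y\pi-\tfrac12\pi^2+b(\pi)\big),\qquad y=\pm1.$$

These probabilities again sum to at most one, since $e^{1/2-\pi}\cosh\pi<1$ on $[2,4]$. Put the remaining mass on $y=0$. On $\mathcal V$, with $\xi_{it}=Y_{it}$,

$$n[\ell(\theta,\phi)-\ell(\theta,0)]=z'\phi-\tfrac12|\phi|^2+n^{-1}\sum_{i,t}b(\theta+\alpha_i+\gamma_t).\tag{C.6}$$

For $\theta\le1$ we have $b(\theta+u)\le u^2/2$, strictly if $u<0$. Every nonzero $\phi\in\mathcal V$ has some $\alpha_i+\gamma_t<0$, and $n^{-1}\sum_{i,t}(\alpha_i+\gamma_t)^2=|\phi|^2$. Hence $\phi(\theta)=0$ is the unique population maximizer, and $\bar J$ is the identity on $\mathcal V$. The first-order condition gives $|\widehat\phi|_\infty\le2+2\sup|b'|$. With $\Phi$ a large cube, Assumptions 1 and 2(i)–(iii) hold.

Take $\theta=1$, and let $\phi^*$ be the projection of $z$ on $\mathcal V$. With probability tending to one, $|\phi^*|_\infty\le1/4$. Let $I$ index the $k=\lfloor\sqrt n\rfloor$ largest $\alpha_i^*$. Add $2$ to these and subtract $2k/(n-k)$ from the other $\alpha_i^*$.

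At the resulting point of $\mathcal V$, the first two terms of (C.6) sum to at least $-2k-2k^2/(n-k)$. The last term is at least $\sum_{i\in I}(2+2\alpha_i^*)$. Therefore

$$n[\widehat l(1)-l(1)]\ge2k\min_{i\in I}\alpha_i^*-O(1).$$

For every fixed $M$, the central limit theorem and independence show that the fraction of individuals with $\sqrt n\,\alpha_i^*>M$ converges in probability to a positive number. The right side thus diverges in probability. Assumption 2(iv) must fail, since otherwise (C.3) would make the left side $O_{\mathbb P}(1)$. ∎
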